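\documentclass{article}
\usepackage{bm,amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cp}{c_{\mathrm p}}
\newcommand{\cf}{c_{\mathrm f}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\bm I}
\newcommand{\Sg}{\bm\Sigma}
\newcommand{\Dl}{\bm\Delta}
\newcommand{\ww}{\widehat{\bm w}}
\newcommand{\At}{\widetilde{\bm A}}
\newcommand{\Hp}{\bm H_{\mathrm p}}
\newcommand{\Hf}{\bm H_{\mathrm f}}
\newcommand{\dc}{d_{\mathrm{cov}}}
\newcommand{\dt}{d_{\mathrm{task}}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
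\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Compute-Optimal Switching between Pretraining and Fine-tuning\\ in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrain--fine-tune pipeline moves from upstream to downstream data exactly once. We determine what this restriction costs, and how many switches remove the cost, in Gaussian linear regression with bounded signal-to-noise ratio and arbitrary, non-commuting covariances. Let $\tau$ be the prior scale of the upstream parameter and $\rho\le\tau$ that of the task shift. Consider learners that alternate between the two tasks for $m\le\tau/\rho$ rounds and whose checkpoints are much smaller than a Hessian. We prove that the best worst-case ratio between their downstream risk and the optimal risk at the same budget is $\Theta(\tau/(\rho m))$. Thus a single switch loses a factor of order $\tau/\rho$, whatever the optimiser and the compute split, and $\Theta(\tau/\rho)$ switches are necessary and sufficient for optimality up to a constant. The upper bound is attained, for every pair of covariances, by one-pass SGD with momentum on task vectors and an even split of the budget. The lower bound is information-theoretic. Its proof shows that the spectral response of any learner, however nonlinear, is close to a polynomial of degree $m$.
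\end{abstract}

\section{Introduction}

Models are usually adapted to a task in two stages: they are trained on upstream data, and the resulting checkpoint is then trained on downstream data. Experiments suggest that this order can be wasteful. Returning to upstream data during fine-tuning can improve performance on the \emph{downstream} task at equal compute \cite{kotha,wen}. It is not clear whether such gains reflect a weakness of particular fine-tuning methods or a limit of the two-stage pipeline itself.

Buna, Liu and Rebeschini \cite{buna} recently formulated compute allocation for this pipeline in ridge regression. For full-batch gradient descent, they locate the switching time that best reproduces the difference between the two ridge solutions, without assuming that the two Hessians commute. They leave stochastic optimisation open. Their formulation also fixes the algorithm and allows only one switch, so it does not say how close the best split comes to the best possible use of the budget.

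We study that comparison for the downstream prediction risk. The upstream parameter is $\bm w\sim\mathcal N(\bm 0,\tau^2\I)$ in $\R^d$ and the downstream parameter is $\bm w'=\bm w+\Dl$, with an independent shift $\Dl\sim\mathcal N(\bm 0,\rho^2\I)$. A model of this form generates the experiments of \cite{buna}. The covariates of the two tasks have covariances $\Sg$ and $\Sg'$. Processing a fresh sample costs $\cp$ upstream and $\cf$ downstream, and the total budget is $B$. A \emph{round} is an upstream phase followed by a downstream phase, so that pretrain--fine-tune is the case of one round. We ask:
\begin{center}
\emph{How close can $m$ rounds come to the best downstream risk achievable with budget $B$,\\ and how many rounds are needed to reach it?}
\end{center}

\textbf{Necessity of a limit on checkpoint size:} A learner that stores the $d\times d$ upstream Hessian can carry sufficient statistics across the switch and never needs to return. The question concerns the usual situation in which a checkpoint holds weights, optimiser state or a modest replay buffer, but far fewer than $d^2$ bits. We place no other restriction on the learner.

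\subsection{Our contributions and technical challenges}

\textbf{A sharp law for the number of switches.}
Let $\OPT(B)$ be the smallest downstream risk of any learner with budget $B$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for every $1\le m\le\tau/\rho$,
\begin{align}\label{eq:law}
\inf_{\substack{m\text{-round learners with}\\ \text{subquadratic checkpoints}}}\ \sup_{\Sg,\Sg'}\ \frac{\text{downstream risk}}{\OPT(B)}\ \asymp\ \frac{\tau}{\rho\, m},
\end{align}
with absolute constants and no logarithmic factors. Corollary \ref{cor:law} gives the precise statement. The more similar the tasks are, the more a single switch can lose. The loss cannot be repaired by choosing the switching time, or by nonlinear devices such as adaptive optimisers and distillation. The compute split, by contrast, needs no tuning: with enough rounds, an even split is optimal up to a constant.

\textbf{A one-pass algorithm that attains the law.}
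The upper bound holds instance by instance. The algorithm pretrains, repeatedly adds an upstream and a downstream task vector to the model with momentum, and then fine-tunes. It evaluates one stochastic gradient per sample, carries four vectors across each switch, and does not know the covariances. Merely reordering the data is not enough: plain SGD with replay needs at least order $\tau^2/\rho^2$ rounds (Proposition \ref{prop:replay}).

\textbf{A polynomial method for arbitrary learners.}
In our hard instance, pretraining already determines most downstream directions. The difficulty is to fine-tune the few others without adding noise to all of them. Neither covariance alone reveals which directions these are. Hence the two covariances are strongly dependent, whereas round-elimination arguments work most readily with independent inputs. We use rotational symmetry to attach a scalar \emph{spectral response} to each learner. This response is the same on every rotation of the instance, so we may evaluate it on a special family of rotations for which the inputs are independent. A transportation inequality on the rotation group then forces it to be nearly a polynomial of degree $m$.

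\subsection{Related work}

\textbf{Statistical theory of pretraining and fine-tuning.}
Wu et al.\ \cite{wu} bound the risk of two-stage SGD under covariate shift. Shabanzadeh, Wu and Mondelli \cite{shab} identify a regime of commuting power-law spectra in which two stages attain the minimax exponent. Deng and Kpotufe \cite{deng} analyse an SGD method that mixes the two samples and matches the better of the source-only and target-only rates. We compete with the optimal \emph{joint} use of the two tasks for all covariances, and show that two stages cannot match it in general.

\textbf{Compute allocation, replay and memory.}
Our cost model is adapted from \cite{buna}. Wen et al.\ \cite{wen} optimise a data-mixing schedule in a diagonal quadratic model. Li, Wu and Braverman \cite{li} prove a memory--risk trade-off for quadratic regularisers with commuting covariances. Chen, Papadimitriou and Peng \cite{cpp} show that additional passes reduce the memory needed for continual PAC learning with many tasks. These results do not give the trade-off between risk and rounds in \eqref{eq:law}.

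\textbf{Round complexity.}
Arjevani and Shamir \cite{as} prove multi-round lower bounds for distributed optimisation under a span-type assumption, and a one-round bound for arbitrary subquadratic messages. The closest precedent for our threshold is due to Hanzely et al.\ \cite{hanzely}. Under a span assumption, they determine the number of rounds needed to \emph{minimise} a quadratically coupled multi-task objective; for the penalties given by our prior, their rate is $(\tau/\rho)\ln(1/\epsilon)$. Yu et al.\ \cite{yu} study the statistical accuracy and communication cost of such estimators. A lower bound for minimising an objective does not bound the downstream risk, because a learner need not minimise that objective or estimate directions that are invisible downstream.

\textbf{Techniques from earlier work.}
The alternating chain in our lower bound follows \cite{as}, and Lemma \ref{lem:pointer} is a continuous form of pointer chasing \cite{nw}. Rotational symmetry is used to reduce matrix--vector query algorithms to polynomials in \cite{chewi,chen}, and \cite{chen} also turns the dual weights of a polynomial problem into eigenvalue multiplicities. Our algorithm combines task vectors \cite{ilharco} with outer momentum \cite{slowmo,diloco}. Its averaged, undamped momentum recursion is in the style of \cite{fb,dfb}.

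\subsection{Notation and organisation of the paper}
We write $\|\bm v\|_{\bm M}^2=\bm v^\top\bm M\bm v$ and $\bm v^{\otimes2}=\bm v\bm v^\top$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change between lines.

Section \ref{sec:setting} defines the model and the learners, and Section \ref{sec:main} states the results. Appendix \ref{app:notation} collects notation and classical facts, Appendix \ref{app:sketch} outlines the lower bound, and Appendix \ref{app:proofs} contains all proofs.

\section{Problem settings}\label{sec:setting}

\textbf{Data and budget.}
Let $\bm w,\Dl,\bm w'$ be as above, with $0<\rho\le\tau$. Upstream and downstream samples are
\begin{align*}
y=\bm x^\top\bm w+\sigma\varepsilon,\quad \bm x\sim\mathcal N(\bm 0,\Sg),\qquad\qquad
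y'=\bm x'^\top\bm w'+\sigma\varepsilon',\quad \bm x'\sim\mathcal N(\bm 0,\Sg'),
\end{align*}
where the noises are standard normal, and all covariates and noises are independent of each other and of the parameters. The covariances are arbitrary apart from $\Sg'\ne\bm 0$ and the signal-to-noise condition
\begin{align}\label{snr}
\tau^2\max\{\tr\Sg,\tr\Sg'\}\le\sigma^2.\tag{SNR}
\end{align}
A learner with budget $B$ draws samples adaptively, at total cost at most $B$, and outputs $\ww$. We put $n:=B/\cp$ and $n':=B/\cf$. The scales $\tau,\rho,\sigma$ are known.

\textbf{Rounds and checkpoints.}
An \emph{$m$-round learner} runs $2m$ phases, alternately upstream and downstream, and produces its output in the last one. Within a phase it may draw samples of that task only, possibly none, and may perform any computation. Besides a data-independent random seed, all that it carries across a switch is a \emph{checkpoint}, which is a word in a fixed prefix-free binary code. It is an \emph{$S$-bit learner} if the expected total length of its checkpoints is at most $S$ on every instance. Computation other than drawing samples is free, which only strengthens the lower bounds. Our algorithm uses one gradient step per sample.

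\textbf{Evaluation metric.}
The downstream excess risk is $\Risk:=\E\|\ww-\bm w'\|^2_{\Sg'}$, averaged over parameters, data and seed. The benchmark $\OPT(B)$ is the infimum of $\Risk$ over all learners with budget $B$. These may know $\Sg,\Sg'$ and use unlimited rounds and memory. Define
\begin{gather*}
\bm A:=\frac{\tau^2n}{\sigma^2}\Sg,\qquad \bm A':=\frac{\tau^2n'}{\sigma^2}\Sg',\qquad \Lambda(B):=\frac{\sigma^2}{n'}(\dc+\dt),\\
\dc:=\tr\big[\bm A'(\I+\bm A+\bm A')^{-1}\big],\qquad
\dt:=\tr\big[\bm A'(\tau^2\rho^{-2}\I+\bm A')^{-1}\big].
\end{gather*}
The effective dimension $\dc$ counts the downstream directions that upstream data leave undetermined, and $\dt$ counts those in which the task shift is detectable.

\begin{lemma}\label{lem:opt}
For every instance and budget, $\OPT(B)\ge\Lambda(B)/2$.
\end{lemma}

\section{The price of few switches}\label{sec:main}

\subsection{Upper bound: SGD with momentum on task vectors}

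We describe the algorithm in units where $\tau=\sigma=1$ (see Appendix \ref{app:notation}). An SGD step on a fresh sample is $\bm z_{i+1}=\bm z_i-\eta\bm x(\bm x^\top\bm z_i-y)$. Write $\mathrm{SGD}_{\mathrm p}(\bm z_0;k,\eta)$ for $\bm z_k$ and $\overline{\mathrm{SGD}}_{\mathrm p}(\bm z_0;k,\eta)$ for $k^{-1}\sum_{i<k}\bm z_i$ on upstream samples. The subscript $\mathrm f$ denotes downstream samples. Set
\begin{align*}
g=\frac{\rho}{600m},\qquad N=\Big\lfloor\frac n4\Big\rfloor,\quad N'=\Big\lfloor\frac{n'}4\Big\rfloor,\qquad k=\Big\lfloor\frac n{4m}\Big\rfloor,\quad k'=\Big\lfloor\frac{n'}{4m}\Big\rfloor .
\end{align*}
\begin{enumerate}
\item \textbf{Pretraining:} $\bm u_{-1}=\bm u_0=\overline{\mathrm{SGD}}_{\mathrm p}(\bm 0;N,n/(16N))$.
\item \textbf{Alternation:} for $t=0,\dots,m-1$, compute two task vectors and apply them with momentum:
\begin{gather*}
\bm D_t=\mathrm{SGD}_{\mathrm p}(\bm u_t;k,gn/k)-\bm u_t,\qquad
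\bm D'_t=\mathrm{SGD}_{\mathrm f}(\bm u_t;k',gn'/k')-\bm u_t,\\
\bm u_{t+1}=\bm u_t+(\bm u_t-\bm u_{t-1})+\bm D_t+\bm D'_t .
\end{gather*}
\item \textbf{Fine-tuning:} output $\ww=\overline{\mathrm{SGD}}_{\mathrm f}(\bar{\bm u};N',gn'/N')$, where $\bar{\bm u}=(m+1)^{-1}\sum_{t=0}^m\bm u_t$.
\end{enumerate}
The first stage belongs to the first upstream phase and the third to the last downstream phase. The algorithm therefore has $m$ rounds. It spends at most $B/2$ on each task.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le m\le\tau/\rho$ and $n,n'\ge4m$. For all $\Sg,\Sg'$ satisfying \eqref{snr}, the algorithm has risk
\begin{align*}
\Risk\le C\,\frac{\tau}{\rho m}\,\Lambda(B)\le 2C\,\frac{\tau}{\rho m}\,\OPT(B).
\end{align*}
The same holds for a rounded version that is an $S_0$-bit learner, with $S_0=Cmd\,(m+\ln(dn'\tau/\rho))$.
\end{theorem}

\begin{remark}
Taking $m=\lfloor\tau/\rho\rfloor$ identifies the compute-optimal risk:
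\begin{align}\label{eq:optrate}
\Lambda(B)/2\le\OPT(B)\le C\Lambda(B)\qquad\text{whenever } n,n'\ge4\tau/\rho .
\end{align}
In particular, no allocation rule, even an adaptive one, improves on the even split by more than a constant factor.
\end{remark}

\subsection{Lower bound: arbitrary learners with subquadratic checkpoints}

The lower bound allows the learner $\beta$ times the budget of the benchmark.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that
\begin{align*}
1\le m\le\frac\tau\rho,\qquad 1\le\beta\le\frac{\tau}{\rho m},\qquad n,n'\ge\frac{\tau^2}{\rho^2}\,d,\qquad d\le S\le c\Big(\frac\rho\tau\Big)^{10}d^2 .
\end{align*}
For every $m$-round $S$-bit learner with budget $\beta B$, there are $\Sg,\Sg'$ satisfying \eqref{snr} for which
\begin{align*}
\Risk\ge\frac c\beta\cdot\frac{\tau}{\rho m}\,\OPT(B).
\end{align*}
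This remains true if the upstream phases know $\Sg$ and share an unlimited private memory, and the downstream phases know $\Sg'$ and share another.
\end{theorem}

Both hard covariances are multiples of orthogonal projectors, so each task is perfectly conditioned on its own range. All the difficulty lies in the angles between the two ranges. The last sentence of the theorem covers learners that revisit old samples any number of times.

\begin{corollary}[Number of switches]\label{cor:law}
Let $1\le m\le\tau/\rho$, $n,n'\ge d\tau^2/\rho^2$ and $S_0\le S\le c(\rho/\tau)^{10}d^2$. Then
\begin{align*}
c\,\frac{\tau}{\rho m}\ \le\ \inf\ \sup_{\Sg,\Sg'}\frac{\Risk}{\OPT(B)}\ \le\ C\,\frac{\tau}{\rho m},
\end{align*}
where the infimum is over $m$-round $S$-bit learners with budget $B$ and the supremum is over covariances satisfying \eqref{snr}.
\end{corollary}

This follows at once from Theorem \ref{thm:upper} and Theorem \ref{thm:lower} with $\beta=1$.

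\begin{remark}
Fix $\tau/\rho$ and let $n'$ be polynomial in $d$. The admissible checkpoint sizes then range from order $d\ln d$ to order $d^2$. Over this whole range, extra memory improves the worst-case ratio by at most a constant. Theorem \ref{thm:lower} also expresses the loss in units of compute: matching $\OPT(B)$ with one switch can require a budget of order at least $(\tau/\rho)B$.
\end{remark}

\subsection{Plain replay needs quadratically more rounds}

A \emph{plain replay schedule} runs one SGD trajectory from $\bm 0$ and outputs a convex combination of its iterates. The phase lengths, step-sizes and weights do not depend on the samples, but may be tuned to $\Sg,\Sg'$. Step-sizes may vary at every step, within $[0,\|\Sg\|^{-1}]$ upstream and $[0,\|\Sg'\|^{-1}]$ downstream.

\begin{proposition}\label{prop:replay}
Let $1\le m\le\tau^2/\rho^2$. For all sufficiently large $B$, there is an instance satisfying \eqref{snr} on which every plain replay schedule with $m$ rounds and budget $B$ has
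\begin{align*}
\Risk\ge c\,\frac{\tau}{\rho\sqrt m}\,\OPT(B).
\end{align*}
\end{proposition}

\section{Conclusion}

In two-task linear regression, the worst-case price of using $m$ rounds is of order $\tau/(\rho m)$. No method with subquadratic checkpoints does better, and one-pass SGD with momentum on task vectors attains this rate. The benefit of returning to upstream data is therefore intrinsic in this model, and a better fine-tuning rule cannot replace it.

The lower bound is a worst-case statement, and particular covariance pairs can need far fewer rounds. The analysis uses isotropic Gaussian priors with known scales and a bounded signal-to-noise ratio. We have not optimised the constants or the exponent $10$ in the memory condition. Adapting to an unknown task distance and treating learned features remain open.

\appendix

\section{Additional notation and classical facts}\label{app:notation}

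\textbf{Normalisation.} Divide parameters by $\tau$ and labels by $\sigma$, and multiply covariates by $\tau/\sigma$. All risks are then divided by $\sigma^2$. We may therefore assume throughout that
\begin{align*}
\tau=\sigma=1,\qquad\rho\le1,\qquad\tr\Sg,\ \tr\Sg'\le1,\qquad \bm A=n\Sg,\qquad\bm A'=n'\Sg'.
\end{align*}
We put $\bm K:=(\I+\bm A)^{-1}$, and write $\|\bm v\|_{L^2}=(\E\|\bm v\|^2)^{1/2}$ for a random vector.

\textbf{Effective dimensions.} For $\bm X,\bm Y\succeq\bm 0$, let $\df(\bm X,\bm Y):=\sum_i\kappa_i/(1+\kappa_i)$, where the $\kappa_i$ are the eigenvalues of $\bm X^{1/2}\bm Y\bm X^{1/2}$. This function is symmetric and increasing in each argument. It is at most $\min\{\rank\bm Y,\tr\bm X\bm Y\}$, and equals $\tr[\bm X(\bm Y^{-1}+\bm X)^{-1}]$ for invertible $\bm Y$. Thus $\dc=\df(\bm A',\bm K)$ and $\dt=\df(\bm A',\rho^2\I)$. Moreover,
\begin{align}\label{eq:df}
\df(\bm X,t\bm Y)\le\max\{1,t\}\df(\bm X,\bm Y),\qquad \df(\bm X,\bm Y_1+\bm Y_2)\le\df(\bm X,\bm Y_1)+\df(\bm X,\bm Y_2).
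\end{align}
The first inequality holds term by term. For the second, put $\bm Z_i=\bm X^{1/2}\bm Y_i\bm X^{1/2}$ and add the bounds $\tr[\bm Z_i(\I+\bm Z_1+\bm Z_2)^{-1}]\le\tr[\bm Z_i(\I+\bm Z_i)^{-1}]$.

\textbf{Transportation on the rotation group.} Let $\mathcal W$ be the quadratic Wasserstein distance, taken with respect to the Euclidean norm for vectors and the Frobenius norm for matrices. For $D\ge3$, every probability measure $\nu$ on $SO(D)$ satisfies
\begin{align}\label{eq:T2}
\mathcal W(\nu,\mathrm{Haar})^2\le\frac{8}{D-2}\KL(\nu\,\|\,\mathrm{Haar}).
\end{align}
This is the Otto--Villani theorem \cite{ov} combined with the Bakry--\'Emery criterion. Indeed, $SO(D)$ has Ricci curvature $(D-2)/4$ \cite[Proposition 5.13]{meckes}, and the Frobenius distance is at most the geodesic distance.

\textbf{Riesz interpolation.} Put $L:=2m+1$ and $J:=2L$. For $1\le j\le J$, let
\begin{align*}
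\theta_j=\frac{(2j-1)\pi}{2L},\qquad x_j=\sin^2\theta_j>0,\qquad\omega_j=\frac1{4L^2\sin^2(\theta_j/2)} .
\end{align*}
Riesz's formula \cite{riesz} states that $T'(0)=L\sum_j(-1)^{j+1}\omega_jT(\theta_j)$ for every trigonometric polynomial $T$ of degree at most $L$. The choice $T(\theta)=\sin L\theta$ gives $\sum_j\omega_j=1$. The choice $T(\theta)=\sin\theta\,p(\sin^2\theta)$ gives
\begin{align}\label{eq:riesz}
|p(0)|\le L\sum_{j=1}^J\omega_j\sqrt{x_j}\,|p(x_j)|\qquad\text{for every polynomial $p$ of degree at most $m$.}
\end{align}

\section{Proof sketch of Theorem \ref{thm:lower}}\label{app:sketch}

Let $\bm P$ project onto the directions that upstream data do not see, and $\bm Q$ onto those that downstream data do see. Consider an eigenvector of $\bm Q\bm P\bm Q$ in the range of $\bm Q$, with eigenvalue $x$. Pretraining leaves variance at least $x$ along it. A learner that gives weight $f(x)$ to the downstream observation pays squared bias $x(1-f(x))^2$ and a variance proportional to $f(x)^2$.

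Step 1 builds an instance in which most eigenvalues are $0$ and the others are the Riesz nodes $x_j$. A good learner must then have $f(0)\approx0$ and $f(x_j)\approx1$. Steps 2 and 3 define $f$ for an arbitrary learner and justify this decomposition as a lower bound. Steps 4 and 5 show that $f$ nearly agrees with a polynomial of degree $m$. Otherwise, the learner could follow a vector through more hidden rotations than it has phases. Step 6 uses \eqref{eq:riesz} to show that no such polynomial meets both requirements.

\section{Proofs for Sections \ref{sec:setting} and \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:opt}}

Any learner with budget $B$ can be simulated from $\lfloor n\rfloor$ upstream and $\lfloor n'\rfloor$ downstream samples. Given these samples, with designs $\bm X,\bm X'$, the posterior of $(\bm w,\bm w')$ is Gaussian with precision
\begin{align*}
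\begin{pmatrix}(1+\rho^{-2})\I+\bm X^\top\bm X&-\rho^{-2}\I\\-\rho^{-2}\I&\rho^{-2}\I+\bm X'^\top\bm X'\end{pmatrix}.
\end{align*}
Inversion is operator convex and decreasing. So the expected posterior covariance dominates the inverse of this matrix with $\bm A,\bm A'$ in place of $\bm X^\top\bm X,\bm X'^\top\bm X'$. By the Schur complement formula, the lower right block of that inverse is $[(\bm K+\rho^2\I)^{-1}+\bm A']^{-1}$. Hence
\begin{align*}
n'\,\OPT(B)\ge\df(\bm A',\bm K+\rho^2\I)\ge\max\{\dc,\dt\}.\tag*{$\blacksquare$}
\end{align*}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\gamma:=\rho m\le1$, so that $gm^2=\gamma/600$ and $g/\rho^2=1/(600\gamma)$. We must show that $n'\Risk\le C(\dc+\dt)/\gamma$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the step-sizes in the three stages are at most $1/2$, $8gm$ and $8g$, respectively. By \eqref{eq:df},
\begin{align}\label{eq:dg}
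\df(\bm A',g\I)\le\dt/\gamma .
\end{align}

\step{Step 1: One SGD run.} Consider $k$ steps of size $\eta\le1/2$ on either task, with covariance $\Sg_\circ$ and parameter $\bm w_\circ$. Write $\bm r_i=\bm z_i-\bm w_\circ$, $\bar{\bm r}=k^{-1}\sum_{i<k}\bm r_i$, $\bm\Phi=(\I-\eta\Sg_\circ)^k$ and $\bm W=k\eta\Sg_\circ$.

\begin{lemma}\label{lem:sgd}
Suppose that $\E\bm r_0^{\otimes2}\preceq R\I$ with $R\ge1$. Then $\E\bm r_i^{\otimes2}\preceq R\I$ for all $i$, and $\E\bar{\bm r}^{\otimes2}\preceq R\I$. Moreover,
\begin{align*}
\bm r_k&=\bm\Phi\bm r_0+\bm\zeta,&\E\bm\zeta^{\otimes2}&\preceq3R\eta(\I-\bm\Phi),\\
\bar{\bm r}&=\bm\Psi\bm r_0+\bar{\bm\zeta},&\E\bar{\bm\zeta}^{\otimes2}&\preceq12R\eta\,\bm W(\I+\bm W)^{-2}.
\end{align*}
Here $\bm\Psi$ is a function of $\Sg_\circ$ with $\bm 0\preceq\bm\Psi\preceq2(\I+\bm W)^{-1}$. The noises $\bm\zeta,\bar{\bm\zeta}$ are centred given the parameters and all earlier samples.
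\end{lemma}

\begin{proof}
We have $\bm r_{i+1}=(\I-\eta\Sg_\circ)\bm r_i+\eta\bm\chi_i$, where $\bm\chi_i=(\Sg_\circ-\bm x\bm x^\top)\bm r_i+\varepsilon\bm x$ is a martingale difference. By the Gaussian fourth-moment formula, its conditional covariance is
\begin{align*}
(1+\|\bm r_i\|_{\Sg_\circ}^2)\Sg_\circ+(\Sg_\circ\bm r_i)^{\otimes2}\preceq(1+2\|\bm r_i\|_{\Sg_\circ}^2)\Sg_\circ .
\end{align*}
If $\E\bm r_i^{\otimes2}\preceq R\I$, then $\tr\Sg_\circ\le1$ gives $\E\bm\chi_i^{\otimes2}\preceq3R\Sg_\circ$, and so $\E\bm r_{i+1}^{\otimes2}\preceq R(\I-2\eta\Sg_\circ+4\eta^2\Sg_\circ)\preceq R\I$. Induction and convexity give the first two claims.

Unrolling the recursion gives $\E\bm\zeta^{\otimes2}\preceq3R\eta^2\Sg_\circ\sum_{i<k}(\I-\eta\Sg_\circ)^{2i}\preceq3R\eta(\I-\bm\Phi)$. In $\bar{\bm r}$, the coefficients of $\bm r_0$ and of each $\eta\bm\chi_i$ have the form $k^{-1}\sum_{j<l}(\I-\eta\Sg_\circ)^j$ with $l\le k$. At an eigenvalue $\lambda$ of $\Sg_\circ$, this is at most $\min\{1,1/(k\eta\lambda)\}\le2/(1+k\eta\lambda)$. Summing at most $k$ noise terms gives the last bound.
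\end{proof}

Let $\bm e_t:=\bm u_t-\bm w$. The lemma with $R=1$ and $\bm W=\bm A/16$ shows that pretraining gives
\begin{align}\label{eq:e0}
\E\bm e_0^{\otimes2}\preceq\I,\qquad\E\bm e_0^{\otimes2}\preceq6(\I+\bm A/16)^{-1}\preceq96\bm K .
\end{align}
Note also that $\bm e_0$ is independent of $\Dl$.

\step{Step 2: The outer recursion.} Define
\begin{gather*}
\Hp=\I-(\I-g\bm A/k)^k,\qquad\Hf=\I-(\I-g\bm A'/k')^{k'},\qquad\bm H=\Hp+\Hf,\\
\At=\bm A(\I+g\bm A)^{-1},\qquad\At'=\bm A'(\I+g\bm A')^{-1}.
\end{gather*}
For $0\le x\le k$ we have $x/(1+x)\le1-(1-x/k)^k\le\min\{1,x\}$. Therefore
\begin{align}\label{eq:H}
g\At\preceq\Hp\preceq g\bm A,\qquad g\At'\preceq\Hf\preceq g\bm A',\qquad\Hp,\Hf\preceq\I .
\end{align}
Let $\bm\zeta_t$ be the sum of the noises of the two runs in round $t$. Then
\begin{align*}
\bm e_{t+1}=(2\I-\bm H)\bm e_t-\bm e_{t-1}+\Hf\Dl+\bm\zeta_t,\qquad\bm e_{-1}=\bm e_0 .
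\end{align*}
Write $s\in[0,2]$ as $s=4\sin^2(\phi/2)$ with $\phi\in[0,\pi/2]$, and define the following polynomials in $s$:
\begin{align*}
a_j=\frac{\sin j\phi}{\sin\phi},\qquad h_j=a_{j+1}-a_j=\frac{\cos((j+\frac12)\phi)}{\cos(\phi/2)},\qquad b_j=\sum_{i=1}^ja_i .
\end{align*}
The sequences $a_j$ and $h_j$ solve $y_{j+1}=(2-s)y_j-y_{j-1}$, with $(a_0,a_1)=(0,1)$ and $h_{-1}=h_0=1$. Hence
\begin{align}\label{eq:et}
\bm e_t=h_t(\bm H)\bm e_0+b_t(\bm H)\Hf\Dl+\sum_{i<t}a_{t-i}(\bm H)\bm\zeta_i .
\end{align}
The vectors $\bm e_0,\Dl,\bm\zeta_0,\bm\zeta_1,\dots$ have vanishing cross-moments.

Since $\cos^2(\phi/2)\ge1/2$, we have $h_j^2\le2$ and $sa_j^2\le2$. Summing $h_j-h_{j-1}=-sa_j$ gives $h_j=1-sb_j$. It follows that, for $0\le j\le m$,
\begin{align}\label{eq:b}
sb_j^2\le\min\{2m^2,6/s\}\le\frac{8m^2}{1+m^2s}.
\end{align}
Let $\bar h$ and $\bar b$ be the averages of $h_j$ and $b_j$ over $0\le j\le m$. By convexity, $\bar b$ also satisfies \eqref{eq:b}. Since $\bar h=a_{m+1}/(m+1)$ and $|a_j|\le j$,
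\begin{align}\label{eq:hbar}
\bar h=1-s\bar b,\qquad s\bar h^2\le2/m^2,\qquad s|\bar b|\le2 .
\end{align}

\step{Step 3: Stability.} We show by induction that
\begin{align}\label{eq:stab}
\E\bm e_t^{\otimes2}\preceq5\I\quad(t\le m),\qquad\E\bm\zeta_t^{\otimes2}\preceq\tfrac\rho2\bm H\quad(t<m).
\end{align}
The first bound holds at $t=0$. If it holds at $t$, then $\E(\bm e_t-\Dl)^{\otimes2}\preceq12\I$, so Lemma \ref{lem:sgd} applies to both runs with $R=12$. Their noises are uncorrelated and $3R\cdot8gm\le\rho/2$, which gives the second bound at $t$. Finally, \eqref{eq:et} and $\Hf^2\preceq\bm H$ give
\begin{align*}
\E\bm e_{t+1}^{\otimes2}\preceq(2+2m^2\rho^2+m\rho)\I\preceq5\I .
\end{align*}

\step{Step 4: The averaged iterate.} Let $\bar{\bm e}=\bar{\bm u}-\bm w$. We define $\bm T$ by two expressions, which agree by \eqref{eq:hbar}:
\begin{align}\label{eq:T}
\bm T:=\I-\bar b(\bm H)\Hf=\bar h(\bm H)+\bar b(\bm H)\Hp .
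\end{align}
Averaging \eqref{eq:et} gives $\bar{\bm e}=\bm T\bm e_0+\bm r$, where
\begin{align*}
\bm r=\bar b(\bm H)(\Hf\Dl-\Hp\bm e_0)+\frac1{m+1}\sum_{i<m}b_{m-i}(\bm H)\bm\zeta_i .
\end{align*}

\emph{The remainder.} The matrices $\Hp$ and $\bm K$ commute, and $\Hp\bm K\preceq g\I$. Hence $\E(\Hp\bm e_0)^{\otimes2}\preceq96g\bm H$. By \eqref{eq:b} and \eqref{eq:stab},
\begin{align*}
\E\bm r^{\otimes2}\preceq8m^2\Big(\rho^2+96g+\frac\rho{2m}\Big)(\I+m^2\bm H)^{-1}\preceq C\gamma(\I+m^2\bm H)^{-1}\preceq C(\I+\At+\At')^{-1}.
\end{align*}
The last step uses $\I+m^2\bm H\succeq(\gamma/600)(\I+\At+\At')$. A scalar computation shows that $(\I+\At)^{-1}\preceq\bm K+g\I$. So \eqref{eq:df} and \eqref{eq:dg} give
\begin{align}\label{eq:rem}
\E\|\bm r\|^2_{\At'}\le C\df\big(\At',(\I+\At)^{-1}\big)\le C\df(\bm A',\bm K+g\I)\le C(\dc+\dt/\gamma).
\end{align}

\emph{The pretraining error.} Put $\bm Y=\Hf^{1/2}\bm T\bm K^{1/2}$. Because $\Hp,\Hf\preceq\bm H$, each of $\Hp^{1/2}$ and $\Hf^{1/2}$ equals a contraction times $\bm H^{1/2}$. By \eqref{eq:hbar}, both $\Hf^{1/2}\bar b(\bm H)\Hf^{1/2}$ and $\Hf^{1/2}\bar b(\bm H)\Hp^{1/2}$ therefore have norm at most $2$.

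The first expression in \eqref{eq:T} gives $\bm Y=(\I-\Hf^{1/2}\bar b(\bm H)\Hf^{1/2})\Hf^{1/2}\bm K^{1/2}$, so that
\begin{align*}
\bm Y^\top\bm Y\preceq9g\,\bm K^{1/2}\bm A'\bm K^{1/2}.
\end{align*}
The second expression gives
\begin{align*}
\|\bm Y\|\le\|\bm H^{1/2}\bar h(\bm H)\|+2\|\Hp^{1/2}\bm K^{1/2}\|\le\sqrt2/m+2\sqrt g\le2/m .
\end{align*}
Let $\kappa_i$ be the eigenvalues of $\bm K^{1/2}\bm A'\bm K^{1/2}$. By Weyl's monotonicity theorem, $\|\bm Y\|_F^2\le\sum_i\min\{9g\kappa_i,4/m^2\}\le8\dc/m^2$. Together with \eqref{eq:e0} and \eqref{eq:H}, this yields
\begin{align}\label{eq:bias}
\E\|\bm T\bm e_0\|^2_{\At'}\le\frac{96}g\|\bm Y\|_F^2\le C\dc/\gamma .
\end{align}

\step{Step 5: Final fine-tuning.} By \eqref{eq:stab} and convexity, Lemma \ref{lem:sgd} applies to the last run with $R=12$, $\bm W=g\bm A'$ and $\eta\le8g$. Thus
\begin{align*}
n'\Risk=\E\|\ww-\bm w'\|^2_{\bm A'}\le4\,\E\|\bm T\bm e_0+\bm r-\Dl\|_{\At'}^2+C\df(\bm A',g\I).
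\end{align*}
By \eqref{eq:dg}, $\E\|\Dl\|^2_{\At'}=(\rho^2/g)\df(\bm A',g\I)\le600\dt$. Combining this with \eqref{eq:dg}, \eqref{eq:rem} and \eqref{eq:bias} gives $n'\Risk\le C(\dc+\dt)/\gamma$. Lemma \ref{lem:opt} gives the comparison with $\OPT(B)$.

\step{Step 6: Finite precision.} A checkpoint consists of at most four vectors: $\bm u_t$, $\bm u_{t-1}$, $\bm D_t$ and the running sum of the $\bm u_i$. At every switch, round their coordinates to multiples of $\vartheta$, and compare with the exact algorithm on the same samples. An SGD step multiplies the difference $\bm v$ of two trajectories by $\I-\eta\bm x\bm x^\top$, and
\begin{align*}
\E_{\bm x}\|(\I-\eta\bm x\bm x^\top)\bm v\|^2\le\|\bm v\|^2-(2\eta-3\eta^2)\|\bm v\|^2_{\Sg_\circ}\le\|\bm v\|^2 .
\end{align*}
The outer updates are linear with bounded coefficients. So the stored vectors and the output change by at most $C^m\vartheta\sqrt d$ in $L^2$. Choose $\vartheta$ so that this equals $(\rho^{-2}+n')^{-1/2}$. Since $\Lambda(B)\ge\dt/n'\ge\|\Sg'\|/(\rho^{-2}+n')$, the risk bound is preserved up to a constant.

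Each stored coordinate has second moment $O(m^2)$. The integers admit a prefix-free code in which $j$ has length $O(\ln(2+|j|))$. By Jensen's inequality, each coordinate costs $O(m+\ln(dn'/\rho))$ bits in expectation. There are at most $8md$ coordinates in all.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\Gamma:=1/(\rho m)\ge1$, and recall $L,J,x_j,\omega_j$ from Appendix \ref{app:notation}. Set $x_0:=0$.

\step{Step 1: The instance.} We construct orthogonal projectors $\bm P_0,\bm Q_0$ on an orthogonal sum $\R^{d_0}$ of planes and lines.
\begin{itemize}
\item For each $1\le j\le J$, take $\lceil J\omega_j\rceil$ planes. On each of them let $\bm P_0=\bm p\bm p^\top$ and $\bm Q_0=\bm v\bm v^\top$, where $\bm p,\bm v$ are unit vectors with $\langle\bm p,\bm v\rangle^2=x_j$.
\item Take $J\lceil\Gamma\rceil$ lines, on which $\bm P_0=0$ and $\bm Q_0=1$.
\end{itemize}
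There are at most $2J$ planes, so $J\le d_0\le6J\Gamma\le36/\rho$. The hypothesis on $S$ forces $d\ge\rho^{-10}/c$, so $D:=\lfloor d/d_0\rfloor\ge4$ when $c$ is small. We let both covariances vanish outside the first $d_0D\ge d/2$ coordinates. The other coordinates affect neither the samples nor the risk. After adjusting $c$, we may thus assume that $d=d_0D$.

Call $(\bm P,\bm Q)$ \emph{admissible} if it is obtained from $(\bm P_0\otimes\I_D,\bm Q_0\otimes\I_D)$ by conjugating both matrices by the same element of $O(d)$. Its covariances are defined by
\begin{align*}
\bm A=n\Sg=\rho^{-2}(\I-\bm P),\qquad\bm A'=n'\Sg'=a\bm Q,\qquad a:=m/\rho=\Gamma m^2 .
\end{align*}
Since $a\le\rho^{-2}$ and $n,n'\ge d/\rho^2$, condition \eqref{snr} holds. As $\bm K\preceq\bm P+\rho^2\I$, inequality \eqref{eq:df} gives
\begin{align*}
\dc+\dt\le\rank\bm P+2\rho^2ad\le2JD+2d/\Gamma\le14JD .
\end{align*}
By \eqref{eq:optrate}, every admissible pair has $n'\,\OPT(B)\le CJD$. Let $\bar\Risk$ be the learner's risk averaged over a Haar-random admissible pair. We may assume that it is finite. It suffices to prove
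\begin{align}\label{eq:goal}
n'\bar\Risk\ge\frac{\Gamma JD}{288\beta}.
\end{align}

\step{Step 2: A symmetric two-party protocol.} Let $\epsilon^2:=1/(16\beta a)$, and let $\bm\xi\sim\mathcal N(\bm 0,\I_d)$ be independent of $\bm w,\Dl$. Alice receives $\bm P$ and $(\I-\bm P)\bm w$. Bob receives $\bm Q$ and $\bm y:=\bm Q\bm w'+\epsilon\bm Q\bm\xi$. All further randomness is shared.

Alice can generate upstream samples exactly. For Bob, let $\bm Z$ be a $\lfloor\beta n'\rfloor\times d$ standard Gaussian matrix conditioned on $\|\bm Z\|\le4\sqrt{\beta n'}$. Before conditioning, $\E\|\bm Z\|\le\sqrt{\beta n'}+\sqrt d$ \cite{ds}, so this event has probability at least $1/2$. Bob takes the design $\bm X'=\sqrt{a/n'}\,\bm Z\bm Q$, for which $\epsilon\|\bm X'\|\le1$, and the labels
\begin{align*}
\bm X'\bm y+(\I-\epsilon^2\bm X'\bm X'^\top)^{1/2}\bm\xi',
\end{align*}
where $\bm\xi'$ is a fresh standard Gaussian vector. Given $\bm X',\bm w,\Dl$, these labels have the correct law $\mathcal N(\bm X'\bm w',\I)$.

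Alice simulates the upstream phases and Bob the downstream phases. They exchange the $2m-1$ checkpoints as messages, with Alice first and last. Bob outputs $\bm o=\bm Q\ww$. This simulation accommodates the private memories and the knowledge of covariances allowed in the theorem. Conditioning on $\bm Z$ at most doubles the risk and the expected message length.

Finally, the parties symmetrise. They rotate their inputs by a shared Haar element of $O(d)$, run the protocol above, and rotate the output back. On \emph{every} admissible pair, the resulting protocol sends at most $2S$ bits in expectation and has the same error
\begin{align}\label{eq:err}
\mathcal E:=\E\|\bm o-\bm Q\bm w'\|^2\le2n'\bar\Risk/a .
\end{align}
Thus \eqref{eq:goal} follows from
\begin{align}\label{eq:goal2}
\mathcal E\ge\frac{JD}{144\beta m^2}.
\end{align}
This is immediate if $\mathcal E>d$. We assume from now on that $\mathcal E\le d$, so that $\|\bm o\|_{L^2}\le3\sqrt d$.

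\step{Step 3: The spectral response.} For a fixed admissible pair, let $\bm F:=\epsilon^{-1}\E[\bm o\bm\xi^\top]$. The output depends on $(\bm P\bm w,\Dl,\bm\xi)$ only through
\begin{align*}
\bm h=\bm Q\bm P\bm w+\bm Q\Dl+\epsilon\bm Q\bm\xi .
\end{align*}
Its other arguments, $(\I-\bm P)\bm w$ and the shared randomness, are independent of this triple. Let $\bm V^+$ be the pseudoinverse of the covariance of $\bm h$; its range is that of $\bm Q$. Gaussian regression gives $\E[\bm\xi\mid\bm h]=\epsilon\bm V^+\bm h$ and $\E[\bm P\bm w\mid\bm h]=\bm P\bm V^+\bm h$. Hence $\bm F=\E[\bm o\bm h^\top]\bm V^+=\bm Q\bm F\bm Q$ and $\E[\bm o(\bm P\bm w)^\top]=\bm F\bm P$.

The error $\bm o-\bm Q\bm w'$ therefore has cross-moment $(\bm F-\bm Q)\bm P$ with $\bm P\bm w$, and $\epsilon\bm F$ with $\bm\xi$. Bessel's inequality yields
\begin{align}\label{eq:bessel}
\mathcal E\ge\|(\bm F-\bm Q)\bm P\|_F^2+\epsilon^2\|\bm F\|_F^2 .
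\end{align}

By symmetrisation, conjugating $(\bm P,\bm Q)$ by an orthogonal matrix conjugates $\bm F$ by the same matrix. Split the range of $\bm Q$ into the eigenspaces of $\bm Q\bm P\bm Q$, whose eigenvalues are $x_0,\dots,x_J$ (some of which coincide). Any orthogonal map of one eigenspace extends to an orthogonal map of $\R^d$ that commutes with $\bm P$ and $\bm Q$ and fixes the other eigenspaces: apply it to the index labelling the corresponding identical planes or lines. The matrix $\bm F$ commutes with all these maps, so it acts on each eigenspace as a scalar. That is,
\begin{align*}
\bm F=\bm Q\,f(\bm Q\bm P\bm Q)\,\bm Q
\end{align*}
for a function $f$ on $\{x_0,\dots,x_J\}$ that is the same for all admissible pairs. Counting multiplicities in \eqref{eq:bessel} gives
\begin{align}\label{eq:resp}
\frac{\mathcal E}{JD}\ge\sum_{j=1}^J\omega_jx_j(1-f(x_j))^2+\epsilon^2\Gamma f(0)^2,\qquad\text{where }\epsilon^2\Gamma=\frac1{16\beta m^2}.
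\end{align}

\step{Step 4: Following a vector through hidden rotations.}

\begin{lemma}\label{lem:pointer}
Let $D\ge4$, and let $\bm G_1,\dots,\bm G_L$ be independent Haar elements of $SO(D)$, where $L=2m+1$. Alice holds those of odd index and Bob those of even index. They share independent randomness $\Omega$, which includes a unit vector $\bm z_0$. Put $\bm z_j=\bm G_j\bm z_{j-1}$. They alternately send prefix-free messages $M_1,\dots,M_{2m-1}$, with Alice first, of expected total length at most $S'$. If $\mathcal V$ is generated by $\Omega$, Bob's matrices and the messages, then
\begin{align*}
\big\|\E[\bm z_L\mid\mathcal V]\big\|_{L^2}\le8m\sqrt{S'}/D .
\end{align*}
\end{lemma}

\begin{proof}
Given $\Omega$, reveal $\bm z_1,M_1,\bm z_2,M_2,\dots$ in this order. Each of these is a function of the earlier ones, $\Omega$, and the matrices of one party. Revealing it therefore preserves the conditional independence of the two parties' matrices, and leaves the conditional law of the other party's matrices unchanged. Define
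\begin{align*}
\mathcal G_j=\sigma(\Omega,M_{\le j},\bm z_{\le j}),\qquad\mathcal F_j=\sigma(\Omega,M_{\le j},\bm z_{\le j+1}).
\end{align*}
Let $\mu_j$ be the law of $\bm z_{j+2}$ given $\mathcal F_j$. Let $U$ be the uniform law on the unit sphere, and put $\delta_j=\|\mathcal W(\mu_j,U)\|_{L^2}$. Then $\delta_0=0$.

Fix $1\le j\le2m-1$. The sender of $M_j$ holds $\bm G_{j+2}$ and the receiver holds $\bm G_{j+1}$. Consequently, $\bm z_{j+1}$ has law $\mu_{j-1}$ given $\mathcal G_j$. For the same reason, $\bm G_{j+2}$ has the same law $\nu_j$ given $\mathcal G_j$ as given $\mathcal F_j$. Writing $\nu\bm z$ for the law of $\bm G\bm z$ when $\bm G\sim\nu$, we get $\mu_j=\nu_j\bm z_{j+1}$. Since $\bm G_{j+2}$ is independent of $(\Omega,\bm z_{\le j})$,
\begin{align*}
\E\KL(\nu_j\,\|\,\mathrm{Haar})=I(\bm G_{j+2};M_{\le j}\mid\Omega,\bm z_{\le j})\le H(M_{\le j})\le S',
\end{align*}
where $I$ and $H$ denote mutual information and entropy.

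Given $\mathcal G_j$, couple $\bm z_{j+1}$ optimally with a uniform unit vector $\widetilde{\bm z}$. Rotations are isometries, so
\begin{align*}
\mathcal W(\mu_j,U)\le\|\bm z_{j+1}-\widetilde{\bm z}\|+\mathcal W(\nu_j\widetilde{\bm z},U).
\end{align*}
The first term has $L^2$ norm $\delta_{j-1}$. For the second, take an optimal coupling $(\bm G,\widetilde{\bm G})$ of $\nu_j$ and the Haar measure, conditionally independent of $\widetilde{\bm z}$. For each value of $\widetilde{\bm z}$, the vector $\widetilde{\bm G}\widetilde{\bm z}$ is uniform. By \eqref{eq:T2},
\begin{align*}
\E\,\mathcal W(\nu_j\widetilde{\bm z},U)^2\le\E\|(\bm G-\widetilde{\bm G})\widetilde{\bm z}\|^2=\frac{\E\|\bm G-\widetilde{\bm G}\|_F^2}D\le\frac{8S'}{D(D-2)}\le\frac{16S'}{D^2}.
\end{align*}
Hence $\delta_j\le\delta_{j-1}+4\sqrt{S'}/D$, and $\delta_{2m-1}\le8m\sqrt{S'}/D$.

Given $\mathcal F_{2m-1}$, the vector $\bm z_L$ is a function of Alice's matrices, and so is independent of Bob's. Its mean given $\mathcal F_{2m-1}$ and $\mathcal V$ is thus the mean of $\mu_{2m-1}$. This has norm at most $\mathcal W(\mu_{2m-1},U)$, because $U$ is centred. Jensen's inequality completes the proof.
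\end{proof}

\step{Step 5: The response is nearly a polynomial.} In $\R^{d_0}$, let $\bm v_0$ be a unit vector on one of the lines. For $1\le j\le J$, let $\bm v_j$ be the vector $\bm v$ of one plane of type $j$. Put $\bm v_*=(J+1)^{-1/2}\sum_{j=0}^J\bm v_j$, a unit vector in the range of $\bm Q_0$. Define nested subspaces by $\mathcal S_0=\operatorname{span}\{\bm v_*\}$,
\begin{align*}
\mathcal S_t=\begin{cases}\mathcal S_{t-1}+\bm P_0\mathcal S_{t-1},&t\text{ odd},\\\mathcal S_{t-1}+\bm Q_0\mathcal S_{t-1},&t\text{ even},\end{cases}\qquad1\le t\le2m,
\end{align*}
and $\mathcal S_L=\R^{d_0}$. Since projectors are idempotent, $\bm P_0$ preserves $\mathcal S_t$ for odd $t$, and $\bm Q_0$ preserves it for even $t$. Also,
\begin{align}\label{eq:krylov}
\bm Q_0\mathcal S_{2m}=\operatorname{span}\{(\bm Q_0\bm P_0\bm Q_0)^i\bm v_*:0\le i\le m\}.
\end{align}
Let $\bm\Pi_t$ project onto the \emph{level} $\mathcal S_t\cap\mathcal S_{t-1}^\perp$, where $\mathcal S_{-1}=\{\bm 0\}$. Being symmetric, $\bm P_0$ is block diagonal on the groups of levels $\{0,1\},\{2,3\},\dots,\{2m,L\}$. Likewise, $\bm Q_0$ is block diagonal on $\{0\},\{1,2\},\dots,\{2m-1,2m\},\{L\}$.

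Take $\bm G_1,\dots,\bm G_L$ as in Lemma \ref{lem:pointer}, and set $\bm O_0=\I$, $\bm O_t=\bm G_t\bm O_{t-1}$ and $\bm O=\sum_t\bm\Pi_t\otimes\bm O_t$. The matrix $\bm O$ is orthogonal, so the pair
\begin{align*}
\bm P=\bm O(\bm P_0\otimes\I)\bm O^\top=\sum_{s,t}\bm\Pi_s\bm P_0\bm\Pi_t\otimes\bm O_s\bm O_t^\top,\qquad\bm Q=\bm O(\bm Q_0\otimes\I)\bm O^\top
\end{align*}
is admissible. Since $\bm O_t\bm O_{t-1}^\top=\bm G_t$, the block structure shows that $\bm P$ depends only on the odd-indexed rotations and $\bm Q$ only on the even-indexed ones. Include $\bm w,\Dl,\bm\xi$ in the shared randomness $\Omega$. Each party can then compute its input to the protocol of Step 2, and Lemma \ref{lem:pointer} applies with $S'=2S$.

Let $\bm F_0=\bm Q_0f(\bm Q_0\bm P_0\bm Q_0)\bm Q_0$, so that $\bm F=\bm O(\bm F_0\otimes\I)\bm O^\top$. Fix a unit vector $\bm q\perp\mathcal S_{2m}$, and define two vectors in $\R^D$:
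\begin{align*}
\bm o_{\bm q}=(\bm q^\top\otimes\I)\bm o,\qquad\bm\xi_*=(\bm v_*^\top\otimes\I)\bm\xi .
\end{align*}
The vector $\bm q$ lies in level $L$ and $\bm v_*$ lies in level $0$. By the definition of $\bm F$, we have $\E[\bm o_{\bm q}\bm\xi_*^\top\mid\bm G_1,\dots,\bm G_L]=\epsilon(\bm q^\top\bm F_0\bm v_*)\bm O_L$. Therefore
\begin{align}\label{eq:corr}
\E\langle\bm o_{\bm q},\bm O_L\bm\xi_*\rangle=\epsilon D\,\bm q^\top\bm F_0\bm v_* .
\end{align}
Take $\bm z_0=\bm\xi_*/\|\bm\xi_*\|$, so that $\bm O_L\bm\xi_*=\|\bm\xi_*\|\bm z_L$. We have $\E(\|\bm\xi_*\|-\sqrt D)^2\le\E(\|\bm\xi_*\|^2-D)^2/D=2$. As $\|\E[\bm z_L\mid\mathcal V]\|\le1$ and $S\ge D$, the lemma gives
\begin{align*}
\big\|\E[\bm O_L\bm\xi_*\mid\mathcal V]\big\|_{L^2}\le8m\sqrt{2S/D}+\sqrt2\le14m\sqrt{S/D}.
\end{align*}
The vector $\bm o_{\bm q}$ is $\mathcal V$-measurable and has $L^2$ norm at most $3\sqrt d$. By \eqref{eq:corr} and the Cauchy--Schwarz inequality,
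\begin{align*}
|\bm q^\top\bm F_0\bm v_*|\le\kappa:=\frac{42\,m\,d_0^{3/2}\sqrt S}{\epsilon d}.
\end{align*}
So $\bm F_0\bm v_*$ is within distance $\kappa$ of $\mathcal S_{2m}$. Applying $\bm Q_0$ and using \eqref{eq:krylov}, we obtain a polynomial $p$ of degree at most $m$ with $\|\bm F_0\bm v_*-p(\bm Q_0\bm P_0\bm Q_0)\bm v_*\|\le\kappa$. Taking components along the $\bm v_j$ gives
\begin{align}\label{eq:poly}
|f(x_j)-p(x_j)|\le\kappa':=\sqrt{J+1}\,\kappa\qquad(0\le j\le J).
\end{align}
Now $m\le1/\rho$, $d_0\le36/\rho$, and $\beta\le\Gamma$ implies $1/\epsilon\le4/\rho$. Hence
\begin{align*}
(L+1)\kappa'\le Cm^{5/2}d_0^{3/2}\epsilon^{-1}\sqrt S/d\le C\rho^{-5}\sqrt S/d\le1/4,
\end{align*}
provided that the constant $c$ in the hypothesis on $S$ is small enough.

\step{Step 6: Conclusion.} Apply \eqref{eq:riesz} to $1-p$. By \eqref{eq:poly} and the Cauchy--Schwarz inequality,
\begin{align*}
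|1-f(0)|\le\frac14+L\Big(\sum_{j=1}^J\omega_jx_j(1-f(x_j))^2\Big)^{1/2}.
\end{align*}
If $|f(0)|\le1/2$, the sum is at least $1/(16L^2)\ge1/(144m^2)$. Otherwise, $\epsilon^2\Gamma f(0)^2\ge1/(64\beta m^2)$. In both cases \eqref{eq:resp} gives \eqref{eq:goal2}, and hence \eqref{eq:goal}. Some admissible pair has risk at least $\bar\Risk$, which proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:replay}}

Put $\Gamma=1/(\rho\sqrt m)\ge1$ and $a=\Gamma m\le\rho^{-2}$. Construct $\bm P,\bm Q$ as in Step 1 above from $\lceil\Gamma\rceil$ lines and a single plane, with $x:=\langle\bm p,\bm v\rangle^2=1/(4m)$. Take $\bm A=\rho^{-2}(\I-\bm P)$ and $\bm A'=a\bm Q$. When $n,n'\ge4d/\rho^2$, condition \eqref{snr} holds and
\begin{align*}
\dc+\dt\le1+2\rho^2a(\lceil\Gamma\rceil+1)\le7 .
\end{align*}
Thus $n'\,\OPT(B)\le C$ by \eqref{eq:optrate}.

The mean of the SGD iterates follows the population dynamics. So $\E[\ww\mid\bm w,\bm w']=\bm M(\I-\bm P)\bm w+\bm M'\bm Q\bm w'$ for fixed matrices $\bm M,\bm M'$. Put $f_x=\bm v^\top\bm M'\bm v$. For a unit vector $\bm v_0$ on one of the lines, put $f_0=\bm v_0^\top\bm M'\bm v_0$, which is the same for all lines.

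The Fisher information about $\langle\bm v_0,\bm w'\rangle$ is at most $a$. By the Cram\'er--Rao inequality, the variance of $\langle\bm v_0,\ww\rangle$ given $\bm w,\bm w'$ is at least $f_0^2/a$. Next, regard the conditional mean of $\langle\bm v,\ww-\bm w'\rangle$ as a linear function of $(\bm w,\Dl)$. The standard Gaussian $\langle\bm p,\bm w\rangle$ appears in it with coefficient $\langle\bm p,\bm v\rangle(f_x-1)$. Hence
\begin{align}\label{eq:replay}
n'\Risk\ge\Gamma f_0^2+ax(1-f_x)^2=\Gamma\big(f_0^2+(1-f_x)^2/4\big).
\end{align}

To compare $f_x$ with $f_0$, run the population dynamics with $\bm w=\bm 0$ and $\bm w'=\bm v$. For the iterate $\bm z$, let $y=\langle\bm v,\bm z\rangle$ and $b=\langle\bm v,\bm P\bm z\rangle$. By the step-size condition, each phase, or initial part of a phase, acts as
\begin{align*}
\text{upstream:}\quad&(y,b)\mapsto\big((1-\alpha)y+\alpha b,\ b\big),\\
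\text{downstream:}\quad&(y,b)\mapsto\big(y+\alpha(1-y),\ b+\alpha x(1-y)\big),
\end{align*}
for some $\alpha\in[0,1]$. Starting from $(0,0)$, these maps preserve $0\le b\le y\le1$. Each downstream phase increases $b$ by at most $x$, so $b\le mx=1/4$ throughout.

On a line, the same recursion holds with the same values of $\alpha$ and with $x=0$. The difference $\delta$ between the two values of $y$ is mapped to $(1-\alpha)\delta+\alpha b$ upstream and to $(1-\alpha)\delta$ downstream. It therefore stays in $[0,1/4]$ at every iterate. Taking the convex combination that defines the output gives $|f_x-f_0|\le1/4$. So $f_0\ge3/8$ or $1-f_x\ge3/8$, and \eqref{eq:replay} gives $n'\Risk\ge c\Gamma$.\hfill$\blacksquare$

\end{document}
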